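\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ball}{\mathcal{B}^C_{1,\infty}}
\newcommand{\normOneInf}[1]{\|#1\|_{1,\infty}}
\newcommand{\normF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Projection onto the $\ell_{1,\infty}$ Ball in the Helmert Basis;\\
A Short Proof of the Near-Linear Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection onto the $\ell_{1,\infty}$ ball is a standard way to set whole
columns of a matrix to zero. Perez, Condat and Barlaud showed that it can be
computed exactly in worst-case time $\OO(nm+J\log(nm))$ for an $n\times m$
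matrix, where $J\le nm$ is small when the result is sparse. We give a short
proof of this theorem by an orthogonal change of basis. When the sorted columns
are written in the Helmert basis, the projection becomes an ordinary soft
thresholding, with one threshold for the whole matrix. The parameter $J$ is the
number of coefficients that survive, and these can be listed without sorting
the columns. The proof needs no Kuhn--Tucker conditions, no analysis of active
sets and no median selection. Its only tools are Parseval's identity and binary
heaps.
\end{abstract}

\section{Introduction}
Sparse weights reduce the memory and the computation that a neural network
needs. A common way to obtain them is to project the weights onto a norm ball
after each gradient step. The projection is then called many times, so its cost
matters. For the $\ell_1$ ball and its weighted version, the situation is
simple: the projection is a soft thresholding, and the threshold can be found
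by sorting \cite{held}, with a heap \cite{berg}, or by median search
\cite{brucker}; see also \cite{condat16,weighted}.

The $\ell_{1,\infty}$ ball removes entire columns, and hence entire features.
Its projection looks harder, since every column is clipped at its own level and
the levels are coupled. Quattoni \emph{et al.} \cite{quattoni} computed it in
time $\OO(nm\log(nm))$ by sorting. Newton and active-set methods followed
\cite{chau,chu,bejar}. Perez, Condat and Barlaud \cite{pcb} obtained the bound
$\OO(nm+J\log(nm))$ by running the scan of \cite{quattoni} backward with heaps.
Recently, Condat \cite{condat26} obtained the optimal bound $\OO(nm)$, which
implies the previous one, by a two-level median search.

In this paper, we give a simpler proof of the theorem of \cite{pcb}. We show
that, in a suitable orthogonal basis, the $\ell_{1,\infty}$ projection \emph{is}
a weighted $\ell_1$ projection. The classical scan for vectors then applies as
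it stands.

This replaces most of the two known arguments. The argument of \cite{pcb} uses
the Kuhn--Tucker conditions of \cite{quattoni}, one proposition on adding an
entry to the active set, another on removing a column, and a total order on
these two kinds of events, which is then reversed. Here there is one kind of
event, and no provisional threshold has to be followed. The argument of
\cite{condat26} uses three linear-time subroutines (medians, weighted medians
and an inner root search) and maintains five invariants. We need none of these,
although we do not recover its stronger bound.

The backward scan and its two levels of heaps are due to \cite{pcb}, and our
algorithm is a streamlined form of theirs. The basis is the one known in
statistics under the name of Helmert \cite{lancaster}. Our contribution is the
reduction in Proposition~\ref{propo:soft}, which we have not found in earlier
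work, and the proof that it gives.

\section{$\ell_{1,\infty}$ Ball, Helmert Basis, and Projection}
In this section, we state the problem and reduce it to a soft thresholding.

\subsection{Definitions}
For $Y\in\RR^{n\times m}$ and $C\ge0$, let
\begin{align*}
\normOneInf{Y}&:=\sum_{j=1}^m\max_{1\le i\le n}|Y_{i,j}|,\\
\ball&:=\{X\in\RR^{n\times m}:\normOneInf{X}\le C\}.
\end{align*}
The projection $P(Y)$ is the unique point of $\ball$ nearest to $Y$ in the
Frobenius norm $\normF{\cdot}$. We write $t_+:=\max(t,0)$. Arithmetic
operations and comparisons have unit cost. If $C=0$ then $P(Y)=0$, and if
$C\ge\normOneInf{Y}$ then $P(Y)=Y$. Both cases take time $\OO(nm)$, so we
assume from now on that
\[
0<C<\normOneInf{Y}.
\]

Let $\mu_j$ be the largest absolute value in column $j$ of $P(Y)$. The box
$\{X:|X_{i,j}|\le\mu_j\text{ for all }i,j\}$ contains $P(Y)$ and lies in the
ball. Hence $P(Y)$ is also the point of this box nearest to $Y$:
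\begin{equation}\label{eq:clip}
P(Y)_{i,j}=\sign(Y_{i,j})\min(|Y_{i,j}|,\mu_j).
\end{equation}
It is therefore enough to find the levels $\mu_j$.

Call a matrix \emph{ordered} if each of its columns is nonnegative and
nonincreasing. Let $Z$ be the ordered matrix obtained by sorting the absolute
values in each column of $Y$. Sign changes and permutations within a column are
isometries that preserve the ball, so $Y$ and $Z$ have the same levels $\mu_j$.
The matrix $Z$ is used only in the analysis.

\subsection{Properties}
Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$, and put $e_{n+1}:=0$. The
\emph{Helmert vectors} are
\[
h_k:=e_1+\dots+e_k-k\,e_{k+1},\qquad k=1,\dots,n.
\]
They form an orthogonal basis: if $k<l$, the entries of $h_k$ sum to zero and
$h_l$ equals $1$ on the support of $h_k$. Let $w_k:=1/\|h_k\|_2^2$, that is,
\[
w_k=\frac1{k(k+1)}\quad(k<n),\qquad w_n=\frac1n.
\]
For a matrix $X$ with columns $x_j$, define its matrix of \emph{coefficients}
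by $\widehat X_{k,j}:=\langle x_j,h_k\rangle$. The map $X\mapsto\widehat X$ is
a linear bijection of $\RR^{n\times m}$.

\begin{lem}\label{lem:helmert}
For every $X\in\RR^{n\times m}$:
\begin{enumerate}
\item[(a)] $\normF{X}^2=\sum_{k,j}w_k\widehat X_{k,j}^2$;
\item[(b)] $X$ is ordered if and only if
$0\le\widehat X_{1,j}\le\dots\le\widehat X_{n,j}$ for all $j$;
\item[(c)] if $X$ is ordered, then
$\normOneInf{X}=\sum_{k,j}w_k\widehat X_{k,j}$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is Parseval's identity. Part (b) follows from
$h_k-h_{k-1}=k(e_k-e_{k+1})$, where $h_0:=0$. For (c), take the first entry of
the expansion $x_j=\sum_k w_k\widehat X_{k,j}h_k$. On the left it is the
maximum of the column, and every $h_k$ has first entry $1$. Now sum over $j$.
\end{proof}

Thus, on ordered matrices, the $\ell_{1,\infty}$ norm is a weighted $\ell_1$
norm of the coefficients. Let $B:=\widehat Z$ and
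\begin{equation}\label{eq:F}
F(t):=\sum_{k,j}w_k\,(B_{k,j}-t)_+ .
\end{equation}
The function $F$ is continuous and decreases strictly until it reaches $0$.
Also $F(0)=\normOneInf{Y}>C$ by Lemma~\ref{lem:helmert}. Hence the equation
$F(\theta)=C$ has a unique solution $\theta$, this solution is positive, and
\begin{equation}\label{eq:test}
F(t)<C\iff t>\theta .
\end{equation}

\begin{propo}\label{propo:soft}
The coefficients of $P(Z)$ are $(B_{k,j}-\theta)_+$. In particular,
\begin{equation}\label{eq:mu}
\mu_j=\sum_{k=1}^n w_k\,(B_{k,j}-\theta)_+ .
\end{equation}
\end{propo}
\begin{proof}
Let $V$ be the matrix with coefficients $(B_{k,j}-\theta)_+$. It is ordered
by~(b), so $\normOneInf{V}=F(\theta)=C$ by~(c). The matrix $X:=P(Z)$ is ordered
by \eqref{eq:clip}, so its coefficients are nonnegative.

The number $(b-\theta)_+$ minimizes $\frac12(v-b)^2+\theta v$ over $v\ge0$.
Apply this with $b=B_{k,j}$, compare with $v=\widehat X_{k,j}$, and sum with
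the weights $w_k$. By (a) and (c),
\[
\tfrac12\normF{V-Z}^2+\theta C\le\tfrac12\normF{X-Z}^2+\theta\normOneInf{X}.
\]
Since $\normOneInf{X}\le C$, the point $V$ of the ball is at least as close to
$Z$ as $X$ is. Hence $V=X$. Part (c), applied to a single column,
gives~\eqref{eq:mu}.
\end{proof}

\subsection{Relation between $J$ and sparsity}\label{sec:J}
The complexity parameter is the number of coefficients that survive the
thresholding:
\begin{equation}\label{eq:J}
J:=\#\{(k,j):B_{k,j}>\theta\}.
\end{equation}
This is the parameter of \cite{pcb}. There it is written $nm-K$, where $K$ is
the position at which the forward scan of \cite{quattoni} stops. Up to sign,
the keys of that scan are the $nm$ numbers
\begin{equation}\label{eq:B}
B_{k,j}=Z_{1,j}+\dots+Z_{k,j}-kZ_{k+1,j},
\end{equation}
with $Z_{n+1,j}:=0$, and the scan passes those below $\theta$. Keys equal to
$\theta$ are left out of \eqref{eq:J}, which can only make $J$ smaller.

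We can also read $J$ from the solution. For $X=P(Z)$ and $X_{n+1,j}:=0$, the
coefficient $\widehat X_{k,j}=\sum_{i\le k}(X_{i,j}-X_{k+1,j})$ is positive
exactly when $X_{k+1,j}<\mu_j$. Counting $k=n$ and $k<n$ separately gives
\begin{equation}\label{eq:count}
J=A+J_0,\qquad J\le nA\le nm,
\end{equation}
where $A$ is the number of nonzero columns of $P(Y)$ and $J_0$ is the number of
entries with $|Y_{i,j}|<\mu_j$. The projection leaves these entries unchanged.
In particular, $J/(nm)$ is at most the fraction of nonzero columns.

\section{Projection Algorithm}

\subsection{Algorithmic mechanisms}
It remains to solve $F(\theta)=C$ without computing all of $B$.

\paragraph{Scan \cite{held,berg}}
Read the coefficients from largest to smallest. Let $\alpha=\sum w_kB_{k,j}$
and $\beta=\sum w_k$, with both sums taken over the coefficients already read.
If $b$ is at most all of these and at least all the others, then \eqref{eq:F}
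gives
\begin{equation}\label{eq:scan}
F(b)=\alpha-\beta b .
\end{equation}

\paragraph{Coefficients on demand \cite{pcb}}
The largest coefficient of column $j$ is the column sum $B_{n,j}$. By
\eqref{eq:B}, the following ones are
\begin{equation}\label{eq:next}
B_{k-1,j}=(Z_{1,j}+\dots+Z_{k,j})-kZ_{k,j}
\end{equation}
for $k=n,\dots,1$, where $B_{0,j}:=0$ serves as an end marker. So each new
coefficient needs only the sum and the minimum of the entries that remain in
the column.

We store these entries in a binary heap. A heap of $N$ elements is built in
time $\OO(N)$. It supports \emph{Top} in constant time, and \emph{Pop} and
\emph{Insert} in time $\OO(1+\log N)$ \cite[Ch.~6]{clrs}.

\subsection{Algorithm and complexity}
Algorithm~\ref{alg:proj} merges the $m$ sequences of coefficients with one more
heap, and scans the result.

\begin{algorithm}[ht]
\caption{Projection by soft thresholding}\label{alg:proj}
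\DontPrintSemicolon
\KwData{$Y\in\RR^{n\times m}$, $0<C<\normOneInf{Y}$}
\KwResult{$X=P(Y)$}
\For{$j=1,\dots,m$}{
  $H_j\gets$ min-heap of $|Y_{1,j}|,\dots,|Y_{n,j}|$\;
  $s_j\gets\sum_i|Y_{i,j}|$\;
}
$Q\gets$ max-heap of the pairs $(s_j,j)$, with key $s_j$\;
$\alpha\gets0$;\quad $\beta\gets0$\;
\While{$\alpha-\beta b<C$, where $(b,j)=\mathrm{Top}(Q)$}{
  $k\gets|H_j|$;\quad record $B_{k,j}=b$ as read\;
  $\alpha\gets\alpha+w_kb$;\quad $\beta\gets\beta+w_k$\;
  $\mathrm{Pop}(Q)$;\quad $z\gets\mathrm{Pop}(H_j)$\;
  $\mathrm{Insert}(Q,(s_j-kz,j))$;\quad $s_j\gets s_j-z$\;
}
$\theta\gets(\alpha-C)/\beta$\;
compute $\mu$ by \eqref{eq:mu} from the coefficients read\;
compute $X$ by \eqref{eq:clip}\;
\end{algorithm}

\begin{theo}[Perez, Condat and Barlaud \cite{pcb}]\label{theo:main}
The projection of $Y\in\RR^{n\times m}$ onto $\ball$ can be computed exactly,
by a deterministic algorithm, in worst-case time $\OO(nm+J\log(nm))$.
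\end{theo}
\begin{proof}
Consider Algorithm~\ref{alg:proj}. By \eqref{eq:next}, column $j$ supplies to
$Q$ the keys $B_{n,j}\ge\dots\ge B_{1,j}\ge B_{0,j}=0$, one at a time, and its
current key has index $|H_j|$. The loop is thus a merge of nonincreasing
sequences, and it reads the coefficients from largest to smallest.

By \eqref{eq:scan} and \eqref{eq:test}, the test of the loop succeeds if and
only if $b>\theta$. As $\theta>0$, it fails on an end marker, so no empty heap
is popped. The loop therefore reads exactly the $J$ coefficients larger than
$\theta$. At that point $C=F(\theta)=\alpha-\beta\theta$ with $\beta>0$, so
$\theta$ is computed correctly. The unread coefficients contribute nothing to
\eqref{eq:mu}. Hence the output is $P(Y)$.

Building the heaps and forming the output take time $\OO(nm)$. Each of the
$J\le nm$ iterations takes time $\OO(1+\log n+\log m)$.
\end{proof}

\section{Projection Example}
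Take $n=m=3$ and $C=5$, so that $w=(\frac12,\frac16,\frac13)$, and let
\[
Y=Z=\begin{pmatrix}6&4&2\\4&3&1\\1&3&0\end{pmatrix},\qquad
B=\begin{pmatrix}2&1&1\\8&1&3\\11&10&3\end{pmatrix}.
\]
The algorithm reads $11$, $10$ and $8$, after which $\alpha=\frac{25}3$ and
$\beta=\frac56$. The next key is $3$, and $\alpha-3\beta=\frac{35}6\ge5$, so the
loop stops. Thus $J=3$, $\theta=4$ and $\mu=(3,2,0)$. The projection and its
coefficients are
\[
X=\begin{pmatrix}3&2&0\\3&2&0\\1&2&0\end{pmatrix},\qquad
\widehat X=\begin{pmatrix}0&0&0\\4&0&0\\7&6&0\end{pmatrix}.
\]
The columns are clipped at three different levels, while all the coefficients
are thresholded by the same number $4$.

\section{Conclusion and Perspectives}
In the Helmert basis, the projection onto the $\ell_{1,\infty}$ ball is a soft
thresholding. The bound $\OO(nm+J\log(nm))$ is the cost of reading the matrix
and listing the $J$ coefficients that survive. The same reduction lets any
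algorithm for the weighted $\ell_1$ ball be used once the columns are sorted.
It would be interesting to see how the filtering methods of
\cite{condat16,weighted} perform in this role; we have run no timing
experiments.

\begin{thebibliography}{99}
\bibitem{held}
M.~Held, P.~Wolfe, and H.~P. Crowder, ``Validation of subgradient
optimization,'' \emph{Math. Program.}, vol.~6, pp.~62--88, 1974.

\bibitem{berg}
E.~van den Berg and M.~P. Friedlander, ``Probing the Pareto frontier for basis
pursuit solutions,'' \emph{SIAM J. Sci. Comput.}, vol.~31, pp.~890--912, 2008.

\bibitem{brucker}
P.~Brucker, ``An $O(n)$ algorithm for quadratic knapsack problems,''
\emph{Oper. Res. Lett.}, vol.~3, pp.~163--166, 1984.

\bibitem{condat16}
L.~Condat, ``Fast projection onto the simplex and the $\ell_1$ ball,''
\emph{Math. Program.}, vol.~158, pp.~575--585, 2016.

\bibitem{weighted}
G.~Perez, S.~Ament, C.~Gomes, and M.~Barlaud, ``Efficient projection algorithms
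onto the weighted $\ell_1$ ball,'' arXiv:2009.02980, 2020.

\bibitem{quattoni}
A.~Quattoni, X.~Carreras, M.~Collins, and T.~Darrell, ``An efficient projection
for $\ell_{1,\infty}$ regularization,'' in \emph{Proc. ICML}, 2009,
pp.~857--864.

\bibitem{chau}
G.~Chau, B.~Wohlberg, and P.~Rodriguez, ``Efficient projection onto the
$\ell_{\infty,1}$ mixed-norm ball using a Newton root search method,''
arXiv:1806.10041, 2018.

\bibitem{chu}
D.~Chu, C.~Zhang, S.~Sun, and Q.~Tao, ``Semismooth Newton algorithm for
efficient projections onto $\ell_{1,\infty}$-norm ball,'' in
\emph{Proc. ICML}, 2020.

\bibitem{bejar}
B.~B\'ejar, I.~Dokmani\'c, and R.~Vidal, ``The fastest $\ell_{1,\infty}$ prox
in the west,'' arXiv:1910.03749, 2019.

\bibitem{pcb}
G.~Perez, L.~Condat, and M.~Barlaud, ``Near-linear time projection onto the
$\ell_{1,\infty}$ ball; application to sparse neural networks,''
arXiv:2307.09836, 2023.

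\bibitem{condat26}
L.~Condat, ``Linear-time projection onto the $\ell_{1,\infty}$ norm ball,''
arXiv:2612.41356, 2026.

\bibitem{lancaster}
H.~O. Lancaster, ``The Helmert matrices,'' \emph{Amer. Math. Monthly},
vol.~72, pp.~4--12, 1965.

\bibitem{clrs}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein,
\emph{Introduction to Algorithms}, 3rd ed. MIT Press, 2009.
\end{thebibliography}

\section{Appendix}
This appendix is not needed for Theorem~\ref{theo:main}. In \cite{pcb}, $J$ is
also described informally as an approximate count of the unchanged entries. By
\eqref{eq:count}, it includes one more unit for each nonzero column. We show
that these units can be dropped, so the bound also holds if that description is
taken literally.

We use one classical result on vectors \cite{brucker}: given $C>0$, real
numbers $b_1,\dots,b_N$ and positive weights $u_1,\dots,u_N$, the unique real
solution $t$ of $\sum_i u_i(b_i-t)_+=C$ can be found in worst-case time
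$\OO(N)$.

\begin{propo}
$P(Y)$ can be computed in worst-case time $\OO(nm+J_0\log(nm))$.
\end{propo}
\begin{proof}
Put $L:=\log_2(2nm)$ and $r_0:=\lceil m/L\rceil$. Compute the $m$ column sums
$B_{n,j}$, and start the merge from the keys $B_{n-1,j}$. This takes time
$\OO(nm)$. The merge then lists the coefficients $B_{k,j}$ with $1\le k<n$ from
largest to smallest, in time $\OO(L)$ each. Exactly $J_0$ of them exceed
$\theta$, by Section~\ref{sec:J}.

For $r=r_0,2r_0,4r_0,\dots$, let $F_r$ be the sum \eqref{eq:F} restricted to
the column sums and the first $r$ listed coefficients (or all of them, if there
are fewer). Solve $F_r(t)=C$. Stop if no omitted coefficient exceeds $t$, which
is checked on the next one in the list. In that case $F(t)=F_r(t)=C$, so
$t=\theta$, and \eqref{eq:mu} and \eqref{eq:clip} give $P(Y)$.

If $r\ge J_0$, no omitted coefficient exceeds $\theta$. Then $F_r(\theta)=C$,
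so $t=\theta$ and the procedure stops. The last value of $r$ is therefore at
most $\max(r_0,2J_0)$. Stage $r$ costs $\OO(m+rL)=\OO(rL)$, and these costs sum
to $\OO(m+L+J_0L)$.
\end{proof}

\end{document}
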